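# The Best Rank-One Approximation of the Nested Matrix-Tensor Model at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-dimensional behavior of the best rank-one approximation of the nested matrix-tensor model, for all signal strengths and dimension ratios. Seddik, Achab, Goulart and Debbah obtained formulas for its value and alignments by assuming that these converge, that the limiting alignments are positive, and that the value avoids the bulk of an associated random matrix. We remove these assumptions. The true limits solve two scalar equations containing a correction term, given by a one-dimensional convex problem. Above a sharp threshold the correction vanishes and the earlier formulas hold. Below it they fail, even at some parameters where all their assumptions are satisfied. We also show that the estimator starts to cluster at the same point as an oracle that knows the weights of the views if and only if the view strength reaches an explicit constant.

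## 1 Introduction

Spiked tensor models, introduced by Richard & Montanari (2014), are a standard setting for measuring the accuracy of low-rank approximation in high dimension. Seddik et al. (2023) proposed a variant for clustering from repeated measurements, in which a data matrix with two clusters is seen through many noisy views of unknown weights:

$$\mathsf T=(\text{rank-one matrix}+\text{matrix noise})\otimes(\text{view weights})+\text{tensor noise}.$$

Their main theorem describes the best rank-one approximation of $\mathsf T$, but it is conditional. It does not say for which parameters its assumptions hold, where clustering becomes possible, or what the estimator does below that point. We answer these questions for the global maximizer.

**Key contributions:**

1. We compute the norm of a Gaussian tensor under prescribed alignments through a convex problem in one function of one variable, and we find the shape of its solution (Theorem 1 and Proposition 1).
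2. We obtain the limiting value, alignments and clustering accuracy with no assumption on the estimator (Theorem 2 and Proposition 2).
3. We give explicit necessary and sufficient conditions for the estimator to find the view weights when it does not cluster, and for it to attain the oracle clustering threshold (Theorem 3).
4. We determine where the formulas of Seddik et al. (2023) are valid, and show that their assumptions do not suffice (Theorem 4).

**Related work on random tensors and spin glasses:** Seddik et al. (2023) use the contraction method of Goulart et al. (2022) and Seddik et al. (2024). Lebeau et al. (2024) analyze the unfolding and oracle estimators in the same model, and rely on the conditional formulas for the rank-one estimator. For symmetric tensor PCA, Jagannath et al. (2020) treat the global maximizer by fixing its alignment and applying a spin glass formula. We borrow that strategy.

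Our main external input is the free energy formula for non-convex spherical spin glasses, proved in the preprints of Chen & Mourrat (2026) and Chen, Issa & Mourrat (2026). It is a minimization over measures on a cube. The new work is to solve it for the present model and to carry out the non-concave optimization over the alignments.

Two special cases of Theorem 1 have antecedents. Zero alignments give the norm of pure noise (Subag, 2023; Dartois & McKenna, 2024; Bates & Sohn, 2025). The case of a vanishing correction corresponds to the "super-solvable" regime of Huang & Sellke (2023). The zero-temperature limit and the style of our optimality conditions follow the one-species work of Chen & Sen (2017) and Jagannath & Tobasco (2017).

## 2 Notation and Background

### 2.1 Tensors and Bands

Bold letters denote vectors and matrices. The dimensions $n_1,n_2,n_3$ depend on $N=n_1+n_2+n_3\to\infty$, with $n_i/N\to c_i>0$. We write $\mathsf T(\mathbf u,\mathbf v,\mathbf w)=\sum T_{ijk}u_iv_jw_k$, and $\|\mathsf T\|$ for the maximum of this form over unit vectors.

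Fix unit vectors $\mathbf x,\mathbf y,\mathbf z$. For $\alpha\in[-1,1]^3$, the *band* $\mathcal B(\alpha)$ is the set of triples of unit vectors with $(\langle\mathbf u,\mathbf x\rangle,\langle\mathbf v,\mathbf y\rangle,\langle\mathbf w,\mathbf z\rangle)=\alpha$. It carries the uniform probability measure.

### 2.2 Spherical Spin Glasses

A finite measure $\pi$ on $[0,1]^3$ is *monotone* if its support is totally ordered for the coordinatewise order. Put $\Delta_i^\pi(u)=\int(1-\max(u,q_i))\,\pi(dq)$.

**Theorem A** (Chen & Mourrat, 2026, Theorem 1.1; Chen, Issa & Mourrat, 2026, Theorem 2.3). *Let $\xi$ be a polynomial with nonnegative coefficients and let $t\in[0,1)^3$. Let $H$ be a centered Gaussian field on $\mathcal B(\sqrt t)$ with covariance $N^{-1}\xi(\langle\mathbf u,\mathbf u'\rangle,\langle\mathbf v,\mathbf v'\rangle,\langle\mathbf w,\mathbf w'\rangle)$. For every $\vartheta>0$,*

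$$\lim_N\frac{2}{N\vartheta}\mathbb E\log\int e^{N\vartheta H}=\inf_\pi\Big\{\int(\xi(\mathbf 1)-\xi)\,d\pi+\sum_ic_i\int_{t_i}^1\Big(\frac1{\Delta_i^\pi(u)}-\frac1{\vartheta(1-u)}\Big)du\Big\},\tag{1}$$

*where $\pi$ ranges over monotone measures of mass $\vartheta$ with compact support in $\prod_i[t_i,1)$.*

The references state the case $t=0$. In Eq. (2.18) of the second one, take $\pi$ to be $\vartheta$ times the image of $\zeta$ under $\Phi$. A band is a product of spheres, so general $t$ follows from the substitution $q_i\mapsto t_i+(1-t_i)q_i$. A constant term in $\xi$, or an $o(1)$ change of its coefficients, does not affect the left side.

## 3 Main Results

### 3.1 The Nested Matrix-Tensor Model

Let $\beta_T>0$ and $\beta_M\ge0$, and let $\mathbf Z$ and $\mathsf W$ have independent standard Gaussian entries. The model is

$$\mathsf T=\beta_T\Big(\beta_M\,\mathbf x\otimes\mathbf y+\frac{\mathbf Z}{\sqrt{n_1+n_2}}\Big)\otimes\mathbf z+\frac{\mathsf W}{\sqrt N}.$$

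Other positive noise variances reduce to this case by scaling. We use the parameters

$$a=\frac{\beta_T^2}{c_1+c_2},\qquad\kappa=\frac a{1+a},\qquad\beta=\frac{\beta_T\beta_M}{\sqrt{1+a}},\qquad\beta_*=(c_1c_2)^{1/4}.$$

Let $\lambda\,\mathbf u\otimes\mathbf v\otimes\mathbf w$ be the best rank-one approximation of $\mathsf T$, so that $\lambda=\|\mathsf T\|$. Its *alignments* are $|\langle\mathbf u,\mathbf x\rangle|$, $|\langle\mathbf v,\mathbf y\rangle|$ and $|\langle\mathbf w,\mathbf z\rangle|$.

**The conditional formulas:** Assumption 1 of Seddik et al. (2023) is that $\lambda$ and the alignments have almost sure limits $\bar\lambda,\alpha_1,\alpha_2,\alpha_3$. Put $\rho=1+a\alpha_3^2$, and let $V$ be symmetric with zero diagonal, $V_{12}=\rho$ and $V_{13}=V_{23}=1$. Let $\nu$ be the measure with Stieltjes transform $g_1+g_2+g_3$, where

$$-c_i/g_i(\zeta)=\zeta+\sum\nolimits_jV_{ij}g_j(\zeta).\tag{2}$$

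Their Assumption 2 is that $\bar\lambda\notin\operatorname{Supp}\nu$ and all $\alpha_i>0$. Their Theorem 2 then asserts, with $g_i=g_i(\bar\lambda)$, that

$$\alpha_i^2=1-\frac{\rho g_i^2}{c_i}\ \ (i=1,2),\qquad\alpha_3^2=1-\frac{g_3^2}{c_3},\qquad\bar\lambda+\rho(g_1+g_2)+g_3=\beta_T\beta_M\alpha_1\alpha_2\alpha_3.\tag{3}$$

For a maximizer, $\bar\lambda$ lies to the right of the bulk (their Remark 4). So $g_i<0$, and (3) implies

$$\bar\lambda=\beta_T\beta_M\alpha_1\alpha_2\alpha_3+\sum_{i=1,2}\sqrt{\rho c_i(1-\alpha_i^2)}+\sqrt{c_3(1-\alpha_3^2)}.\tag{4}$$

### 3.2 Associated Convex Problem

For $k\ge0$ and $r>0$, define

$$S_i(k,r)=\sqrt{k^2+4c_ir},\qquad h_i=\frac{S_i-k}2,\qquad\phi_i=\frac{h_i}{S_i}\in(0,\tfrac12].$$

A *profile* is a convex nondecreasing function $K$ on $[0,1)$ with $K(0)=0$. For $m\in[0,\infty)^3$, set

$$J(m,K)=\int_0^1\Big[K(r)+\sum_ih_i(m_i+K(r),r)\Big]\frac{dr}r.$$

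**Theorem 1 (Limiting constrained norm).** *There is a continuous function $E$ on $[0,1]^3$ such that, almost surely and uniformly in $\alpha$,*

$$\max_{\mathcal B(\alpha)}N^{-1/2}\mathsf W(\mathbf u,\mathbf v,\mathbf w)\to E(\alpha_1^2,\alpha_2^2,\alpha_3^2).$$

*For $t\in[0,1)^3$, with the convention $0\cdot\infty=0$,*

$$2E(t)=\inf_{m,K}\Big\{\sum_im_i\log(1/t_i)+J(m,K)\Big\}.\tag{5}$$

For each $m$, the functional $J(m,\cdot)$ has a unique minimizer $K_m$ (Lemma 1). Put

$$t_i(m)=\exp\Big(-\int_0^1\phi_i(m_i+K_m(r),r)\frac{dr}r\Big).$$

The nested model only requires $m=(\mu,\mu,\mu+\eta)$ with $\mu,\eta\ge0$. For such $m$ we write $K=K_m$, $t=t(m)$ and $\Lambda=\mu+E(t)$. When $\eta>0$, let $k_\eta(r)$ be the unique positive root $k$ of the algebraic equation

$$\phi_1(k,r)+\phi_2(k,r)+\phi_3(k+\eta,r)=1.$$

This curve has exactly one inflection point, at $r=(\eta/\eta^\dagger)^2$, where $\eta^\dagger$ depends only on the $c_i$ (Lemma 2).

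**Proposition 1 (Shape of the profile).** *Let $\eta>0$. There are $0\le r_0\le r_1\le1$ such that $K=0$ on $[0,r_0]$, $K=k_\eta-\mu$ on $(r_0,r_1)$, and $K$ is affine on $[r_1,1]$. If $\eta\ge\eta^\dagger$, then $K=(k_\eta-\mu)_+$. In all cases,*

$$\Lambda=\mu+K(1)+\sum\nolimits_ih_i(m_i+K(1),1).\tag{6}$$

### 3.3 Asymptotic Summary Statistics

**Theorem 2 (Unconditional summary statistics).** *Let $\beta_T>0$ and $\beta_M\ge0$. Among the solutions $(\mu,\eta)\in[0,\infty)^2$ of*

$$\mu=\beta\sqrt{t_1t_2t_3},\qquad\eta=\kappa t_3(\Lambda+\eta),\tag{7}$$

*let $\mathcal S$ be the set of those that maximize $\Lambda(\Lambda+\eta)$. This set is nonempty. Almost surely, $\lambda$ converges to $\bar\lambda$ and every limit point of the alignments has the form $(\alpha_1,\alpha_2,\alpha_3)$, where*

$$\bar\lambda=\sqrt{\Lambda(\Lambda+\eta)},\qquad\alpha_1^2=t_1,\qquad\alpha_2^2=t_2,\qquad\alpha_3^2=\frac\eta{a\Lambda},\qquad(\mu,\eta)\in\mathcal S.$$

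*For each $\beta_T$, the set $\mathcal S$ is a single point, and so the alignments converge, except at the at most countably many kinks of the convex function $\beta_M\mapsto\bar\lambda$.*

### 3.4 Phase Transitions

The natural benchmark is the oracle that knows $\mathbf z$ and takes the top singular vectors of $\mathsf T(\cdot,\cdot,\mathbf z)$. Its squared alignments converge to

$$t_i^{\rm or}=\frac{(\beta^4-c_1c_2)_+}{\beta^2(\beta^2+c_i)},\qquad i=1,2,$$

so its threshold is $\beta_*$ (Benaych-Georges & Nadakuditi, 2012; Lebeau et al., 2024).

We need two constants. For $\eta\ge0$ and $y>0$, abbreviate $h_1=h_1(y,1)$, $h_2=h_2(y,1)$ and $h_3=h_3(y+\eta,1)$. Let $y=y(\eta)$ be the unique positive root of

$$y^2+\sum\nolimits_i\big[yh_i+c_i\log(1-yh_i/c_i)\big]=0.\tag{8}$$

With this choice of $y$, let $\eta_*$ be the unique positive root of $h_1h_2(\eta+h_3)=\eta\sqrt{c_1c_2}$. Lemma 3 proves that both roots exist and are unique. Define

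$$A(\eta)=\frac{\eta+h_3}{y+h_1+h_2},\qquad a_0=A(0),\qquad a_*=A(\eta_*).$$

**Theorem 3 (Onset of recovery).** *We have $0<a_0<a_*$. For every $a>0$ there is $\beta_c\in[\beta_*,\infty)$ with the following properties.*

1. *If $\beta<\beta_c$, the summary statistics converge to limits independent of $\beta$, with $\alpha_1=\alpha_2=0$. Moreover, $\alpha_3>0$ if and only if $a>a_0$.*
2. *If $\beta>\beta_c$, every limit point has $\alpha_3>0$ and $0<\alpha_i^2<t_i^{\rm or}$ for $i=1,2$.*
3. *We have $\beta_c=\beta_*$ if and only if $a\ge a_*$. In that case $\alpha_1,\alpha_2\to0$ as $\beta\downarrow\beta_c$.*
4. *If $a\le a_0$, all three alignments jump at $\beta_c$.*

For equal dimensions, numerical evaluation gives $a_0\approx0.26$ and $a_*\approx0.59$. These correspond to $\beta_T\approx0.42$ and $\beta_T\approx0.63$.

Now put $K=0$ in the definition of $t$ and in (6), so that (7) becomes algebraic. Exactly one value $\beta=\beta_e$ gives a solution with $\sum_i(1-t_i)/(2-t_i)=1$, and $\beta_e>\beta_*$ (Appendix A.5).

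**Theorem 4 (Range of validity of the conditional formulas).** *For every $a>0$ there is a finite $\beta_s\ge\max(\beta_c,\beta_e)$ with the following properties.*

1. *If $\beta>\beta_s$, the best rank-one approximation satisfies Assumptions 1 and 2 of Seddik et al. (2023), and (3) holds.*
2. *If $\beta<\beta_s$, then at every limit point $\bar\lambda$ is strictly smaller than the right side of (4).*
3. *If $a\ge a^\dagger:=2(\eta^\dagger+\sqrt{c_3})/(\sqrt{c_1}+\sqrt{c_2})$, then $\beta_c=\beta_*$ and $\beta_s=\beta_e$. The alignments then converge for every $\beta$, their limits are continuous in $\beta$, and $K=(k_\eta-\mu)_+$.*

*Moreover, there is $\varepsilon>0$ such that, for $a\in[a_*,a_*+\varepsilon)$ and all but countably many $\beta\in(\beta_*,\beta_*+\varepsilon)$, both assumptions hold and (3) is false.*

**Remark 1 (On the failure of (3)).** The derivation of (3) applies Stein's lemma to the maximizer. That lemma requires regularity in the noise, whereas the maximizer jumps when two local maxima exchange order.

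**Remark 2 (The view alignment below the transition).** Remark 5 of Seddik et al. (2023) leaves open a rigorous computation of $\alpha_3$ below the transition. Theorem 2 with $\mu=0$ provides it. For $a_0<a\le a_*$ and $\beta<\beta_c$, one solves $A(\eta)=a$ and takes $\Lambda=y+h_1+h_2+h_3$.

## 4 Application to Multi-view Clustering

Let $\mathbf y=\boldsymbol\ell/\sqrt{n_2}$, where $\boldsymbol\ell\in\{-1,1\}^{n_2}$ holds the labels. The centroids are $\pm\beta_M\mathbf x/\sqrt{n_2}$ and the view weights are $\beta_T\mathbf z$. Estimate $\ell_j$ by $\operatorname{sign}(v_j)$. The accuracy is the fraction of correct labels, up to a global sign.

**Proposition 2 (Clustering accuracy).** *Whenever $\mathcal S$ is a single point, the accuracy converges almost surely to $\Phi(\alpha_2/\sqrt{1-\alpha_2^2})$. Here $\Phi$ is the standard normal distribution function and $\alpha_2$ is given by Theorem 2.*

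In particular, for $a\ge a_*$ the method beats random guessing exactly when

$$\beta_M^2>\sqrt{c_1c_2}\Big(\frac1{\beta_T^2}+\frac1{c_1+c_2}\Big).$$

Not knowing the view weights then leaves the threshold unchanged, although it strictly lowers the accuracy above the threshold.

## 5 Conclusion & Perspectives

The best rank-one approximation is described by (7) at all parameters, and the random matrix formulas are the case $K=0$. For $a\ge a_*$, the estimator clusters on a whole interval $(\beta_*,\beta_s)$ where those formulas fail.

We have not determined the order of the transition for $a_0<a<a_*$, or the exact set of kinks for $a<a^\dagger$. Our results concern the global maximizer and make no claim about the cost of computing it.

## References

- Bates, E. and Sohn, Y. Balanced multi-species spin glasses. arXiv:2507.06522, 2025.
- Benaych-Georges, F. and Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
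- Chen, H.-B., Issa, V., and Mourrat, J.-C. The convex structure of the Crisanti–Sommers formula for multi-species spin glasses. arXiv:2612.07384, 2026.
- Chen, H.-B. and Mourrat, J.-C. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.
- Chen, W.-K. and Sen, A. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
- Dartois, S. and McKenna, B. Injective norm of real and complex random tensors I. arXiv:2404.03627, 2024.
- Goulart, J. H. de M., Couillet, R., and Comon, P. A random matrix perspective on random tensors. *JMLR*, 2022.
- Helton, J. W., Rashidi Far, R., and Speicher, R. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.
- Huang, B. and Sellke, M. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677, 2023.
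- Jagannath, A., Lopatto, P., and Miolane, L. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 2020.
- Jagannath, A. and Tobasco, I. Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*, 2017.
- Lebeau, H., Seddik, M. E. A., and Goulart, J. H. de M. Performance gaps in multi-view clustering under the nested matrix-tensor model. *ICLR*, 2024.
- Richard, E. and Montanari, A. A statistical model for tensor PCA. *NeurIPS*, 2014.
- Seddik, M. E. A., Achab, M., Goulart, H., and Debbah, M. A nested matrix-tensor model for noisy multi-view clustering. arXiv:2305.19992, 2023.
- Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. *Ann. Appl. Probab.*, 2024.
- Subag, E. TAP approach for multispecies spherical spin glasses II: the free energy of the pure models. *Ann. Probab.*, 2023.

## Appendix A: Technical Proofs

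We drop the index $i$ when only one mode is involved. Direct computation gives $h\le\sqrt{cr}$ and

$$h(h+k)=cr,\quad\partial_kh=-\phi,\quad\partial_rh=\frac cS,\quad\partial_k\phi=-\frac{2cr}{S^3},\quad\frac{cr}S=h(1-\phi)=\frac{h+k\phi}2.\tag{9}$$

The scaling $(k,r)\mapsto(sk,s^2r)$ multiplies $h$ by $s$ and preserves $\phi$. Along a line $k=m+yr$ with $m,y\ge0$, we have $h'=(c-yh)/S=h(m+h)/(rS)$. Hence

$$\frac d{dr}\log(m+h)=\frac\phi r.\tag{10}$$

### A.1 Proof of Theorem 1

**Zero temperature.** Let $\xi=q_1q_2(q_3+\gamma)$ with $\gamma\ge0$. This is the covariance function of $H=N^{-1/2}(\mathsf W(\mathbf u,\mathbf v,\mathbf w)+\sqrt\gamma\,\mathbf u^\top\mathbf Z\mathbf v)$. We claim that

$$\lim_N2\,\mathbb E\max_{\mathcal B(\sqrt t)}H=\inf_{\chi,\pi}\mathcal C(\chi,\pi),\tag{11}$$

where

$$\mathcal C(\chi,\pi)=\sum_i\chi_i\partial_i\xi(\mathbf 1)+\int(\xi(\mathbf 1)-\xi)\,d\pi+\sum_ic_i\int_{t_i}^1\frac{du}{\chi_i+\Delta_i^\pi(u)}.$$

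Here $\chi\in(0,\infty)^3$, and $\pi$ ranges over finite measures on $\prod_i[t_i,1]$.

By weak continuity, we may restrict to finitely supported $\pi$ in the open box. We may also restrict to monotone $\pi$. Indeed, the $\Delta_i^\pi$ depend only on the marginals, and the monotone coupling maximizes the mass of every upper orthant, hence the integral of every monomial.

The Lipschitz constant of $H$ has bounded expectation, and a product of caps of radius $1/\vartheta$ has measure at least $(C\vartheta)^{-N}$. So the expression on the left of (1) differs from $2\mathbb E\max H$ by $O(\vartheta^{-1}\log\vartheta)$, uniformly in $N$.

If $\pi$ has mass $\vartheta$, then $\Delta_i^\pi(u)\le\vartheta(1-u)$. Since $1/x-1/(x+\varepsilon)$ decreases in $x$, the braces in (1) are at least

$$\mathcal C(\varepsilon\mathbf 1,\pi)-O(\varepsilon)-\vartheta^{-1}\log(1+\vartheta/\varepsilon).$$

Conversely, fix $\chi$ and a finitely supported monotone $\pi$ in the open box. Add an atom at $(1-\chi_i/\vartheta)_i$ to bring the mass to $\vartheta$. The braces then converge to $\mathcal C(\chi,\pi)$ as $\vartheta\to\infty$. This proves (11).

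**Decoupling the modes.** Take $\gamma=0$ and $\pi=\sum_j\omega_j\delta_{q^j}$. For $q\in(0,1]^3$,

$$1-q_1q_2q_3=\inf_{0<r<1}\Big\{1-r+r\log r-r\sum\nolimits_i\log q_i\Big\}.$$

Apply this to each atom with a variable $r_j$, and set $K(r)=\sum_j\omega_j(r-r_j)_+$. Then

$$\int_0^1K\,\frac{dr}r=\sum\nolimits_j\omega_j(1-r_j+r_j\log r_j).$$

Exchanging infima gives $\inf\mathcal C=\inf_K\{\int_0^1K\,dr/r+I_1+I_2+I_3\}$, where, for each mode,

$$I=\inf_{\chi>0,\ q^j\in[t,1]}\Big\{\chi+c\int_t^1\frac{du}{\chi+\Delta(u)}-\sum_j\omega_jr_j\log q^j\Big\},\qquad\Delta(u)=\sum_j\omega_j(1-\max(u,q^j)).$$

**Solving one mode.** We show that

$$I=\min_{m\ge0}\Big\{m\log(1/t)+\int_0^1h(m+K(r),r)\frac{dr}r\Big\}.\tag{12}$$

The denominator $\chi+\Delta(u)$ is concave in $(\chi,(q^j)_j)$, so the problem defining $I$ is convex. It therefore suffices to solve its stationarity equations:

$$c\int_t^1\frac{du}{(\chi+\Delta)^2}=1,\qquad c\int_t^{q^j}\frac{du}{(\chi+\Delta)^2}=\frac{r_j}{q^j}.\tag{13}$$

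Evaluate $h,S,\phi$ at $(m+K(r),r)$. The minimizer $m$ in (12) is determined by $\int_0^1\phi\,dr/r=\log(1/t)$, with $m=0$ when $t=0$. For this $m$, define

$$q(r)=\exp\Big(-\int_r^1\phi\,\frac{ds}s\Big),\qquad D=\frac{qh}r.$$

Then $q(0)=t$ and $q(r)\ge\sqrt r$. From (9),

$$q'=D/S,\qquad D'=-K'q',\qquad(r/q)'=cq'/D^2.$$

Choose $\chi=D(1)=h|_{r=1}$ and $q^j=q(r_j)$. The second identity gives $D(r)=\chi+\Delta(q(r))$, and the third then gives (13). The value at this point is

$$\int_0^1\Big(\frac cS-K'\phi\Big)dr+\int_0^1\frac cS\,dr+\int_0^1(rK'-K)\phi\,\frac{dr}r=\int_0^1(h+m\phi)\frac{dr}r,$$

by the last identity in (9). This proves (12).

Every profile is an increasing limit of piecewise linear profiles of the above form. Hence the expected maximum converges to the value $E(t)$ in (5).

**Almost sure uniform convergence.** The maximum over a band is $N^{-1/2}$-Lipschitz in the entries of $\mathsf W$, and its law does not depend on the signs of the $\alpha_i$. Gaussian concentration gives almost sure convergence on a countable dense set of $\alpha$.

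The maxima over two bands differ by at most $N^{-1/2}\|\mathsf W\|\sum_i|\arccos\alpha_i-\arccos\alpha_i'|$, and $N^{-1/2}\|\mathsf W\|$ is almost surely bounded. This gives uniformity and the continuous extension of $E$. ∎

### A.2 Proof of Proposition 1

Write a profile as $K(r)=\int(r-s)_+K''(ds)$, where $K''$ is a measure on $[0,1)$. With $\phi_i$ evaluated at $(m_i+K(r),r)$, set

$$\Gamma(s)=\int_s^1\Big(1-\sum\nolimits_i\phi_i\Big)(r-s)\frac{dr}r.$$

This function is continuous on $[0,1]$ and satisfies $\Gamma(1)=\Gamma'(1)=0$. On $(0,1)$ we have $\Gamma''(r)=(1-\sum_i\phi_i)/r$.

**Lemma 1.**

*(a) The minimizer $K_m$ exists, is unique, and is pointwise continuous in $m$. It is characterized by $\Gamma\ge0$, with $\Gamma=0$ on $\operatorname{Supp}K''$.*

*(b) We have $t_i(m)=m_i/d_i(m)$, where*

$$d_i=(m_i+h_i(m_i,1))\exp\Big(-\int_0^1[\phi_i(m_i,r)-\phi_i(m_i+K_m,r)]\frac{dr}r\Big)\tag{14}$$

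*is positive and continuous. The map $m\mapsto t(m)$ is a homeomorphism onto $[0,1)^3$, and $(m,K_m)$ is the unique minimizer of (5) at $t(m)$.*

*(c) The function $E$ is $C^1$ on $[0,1)^3$, with $\partial_iE=-d_i/2$. As $t_i\to1$, $d_i\to\infty$ uniformly in the other coordinates.*

*Proof.* (a) If $J(m,K)\le J(m,0)$, then $\int K\,dr/r\le C:=2\sum_i\sqrt{c_i}$. Since $K(r)/r$ is nondecreasing, $K(r)\le Cr/(1-r)$. Profiles obeying this bound form a compact set for locally uniform convergence.

The functional $J$ is lower semicontinuous and strictly convex in $K$. It is continuous in $m$, uniformly in $K$, by (9) and the bound $h_i/r\le\sqrt{c_i/r}$. This gives existence, uniqueness and continuity.

The variations $K+\varepsilon(r-s)_+$ and $(1\pm\varepsilon)K$ give $\Gamma\ge0$ and $\int\Gamma\,dK''=0$. These conditions are sufficient by convexity.

(b) For $m_i>0$, the identity follows from (10) with $y=0$. For $m_i=0$, both sides vanish. The bracket in (14) lies between $0$ and $\min(1/2,K_m/(4\sqrt{c_ir}))$, so $d_i$ is positive and continuous by dominated convergence.

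Given $t$, problem (5) forces $m_i=0$ when $t_i=0$ and is coercive in the other $m_i$. It is strictly convex, because the functions $m_i+K$ determine $(m,K)$. When $t_i>0$, its derivative in $m_i$ at $0$ is $-\infty$. Its optimality conditions are therefore $K=K_m$ and $t=t(m)$.

Thus $t(\cdot)$ is a continuous bijection. It is proper because $m_i\log(1/t_i)\le2E(t)\le C$.

(c) On the open cube, the envelope theorem gives $2t_i\partial_iE=-m_i$. The formula for the derivative extends by continuity. Finally, $d_i\ge m_i$ and

$$\log(1/t_i)\ge\int_0^{1/2}\phi_i(m_i+C,r)\,\frac{dr}r,$$

so $t_i\to1$ forces $m_i\to\infty$. ∎

**Lemma 2.** *We have $k_\eta(0+)=0$. There is $\eta^\dagger>0$ such that $k_\eta'$ is positive, strictly increasing for $r<(\eta/\eta^\dagger)^2$, and strictly decreasing afterwards.*

*Proof.* Put $x=k_\eta/\sqrt r$, $w=(k_\eta+\eta)/\sqrt r$ and $\theta_i=1-2\phi_i$. The curve is given by

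$$\theta_1+\theta_2+\theta_3=1,\qquad\theta_i=\frac x{\sqrt{x^2+4c_i}}\ \ (i=1,2),\qquad\theta_3=\frac w{\sqrt{w^2+4c_3}}.$$

This defines a decreasing function $w(x)$, independent of $\eta$, with $w(0+)=\infty$. On the interval where $z=x/w\in(0,1)$,

$$r=\frac{\eta^2}{(w-x)^2},\qquad k_\eta=\frac{\eta x}{w-x}.$$

So $r$ increases from $0$ to $\infty$, and $k_\eta(0+)=0$.

Let a dot denote $d/d\log x$. Put $\sigma=\theta_1+\theta_2$, $o_i=\theta_i/(1-\theta_i)$ and $R=-\dot w/w$. Since $\dot\theta_i=\theta_i(1-\theta_i^2)$ for $i=1,2$,

$$R=\frac{\sum_{i=1,2}\theta_i(1-\theta_i^2)}{\theta_3(1-\theta_3^2)},\qquad1+R=\frac3{(2-\sigma)(1-o_1o_2)}.$$

Thus $R$ increases from $1/2$, and $\dot z=z(1+R)>0$. Differentiating the parametrization gives

$$k_\eta'=\frac{xw(1+R)(1-z)}{2\eta(R+z)},$$

and then

$$\frac{R+z}{1-z}\,\frac{d\log k_\eta'}{d\log x}=\frac{(1-R)(R-z^2)-4Rz}{(1-z)^2}-\frac{\dot R}{1+R}.\tag{15}$$

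The right side tends to $1/4$ as $x\to0$. It is negative when $R\ge1$, and also when $z$ is near $1$. It remains to show that it strictly decreases while $R<1$.

The partial derivatives of the first fraction in $R$ and $z$ are

$$\frac{1-2R-4z+z^2}{(1-z)^2}<0,\qquad-\frac{2(1+R)(R+z)}{(1-z)^3}<0.$$

So this fraction strictly decreases along the curve.

Next, $R<1$ forces $\sigma<1/2$. Hence $\ddot\theta_i=\theta_i(1-\theta_i^2)(1-3\theta_i^2)>0$ for $i=1,2$. Also, $\log o_i$ has the increasing derivative $1+\theta_i$. Therefore $-\log(2-\sigma)$ and $-\log(1-o_1o_2)$ are convex in $\log x$, and $\dot R/(1+R)$ increases.

So (15) changes sign exactly once, at some $x^\dagger$. Take $\eta^\dagger=w(x^\dagger)-x^\dagger$. ∎

**Shape.** The sign of $\Gamma''$ is that of $\mu+K-k_\eta$. Suppose that $r'<r''<1$ belong to $\operatorname{Supp}K''$ and that no point between them does. Let $l$ be the affine function equal to $K$ on this gap, and put $\delta=\mu+l-k_\eta$.

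We have $\delta(r')\ge0$. For $r'>0$ this holds because $\Gamma$ has a minimum at $r'$, and for $r'=0$ because $\delta(0)=\mu$.

Since $k_\eta$ is nowhere affine, $\Gamma$ has a positive maximum in the gap. As $\Gamma(r'')=\Gamma'(r'')=0$, the function $\Gamma''$, and hence $\delta$, takes a negative value and later a positive value in the gap. So $\delta'$ also takes a negative value and later a positive one.

By Lemma 2, $\delta'$ stays positive from then on. Thus $\delta>0$ on $[r'',1]$. Since $K\ge l$, we get $\Gamma''>0$ on $[r'',1)$, contradicting $\Gamma'(r'')=\Gamma'(1)=0$.

The support is therefore an interval, with endpoints $r_0\le r_1$. We set $r_0=r_1=1$ if it is empty. In its interior $\Gamma''=0$, so $K=k_\eta-\mu$. This proves the stated shape and shows that $K$ is Lipschitz.

If $\eta\ge\eta^\dagger$, then $(k_\eta-\mu)_+$ is a profile. It minimizes the integrand of $J$ pointwise over $K\ge0$, so it is optimal.

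We also record that

$$r_0=0\ \text{ if }\mu=0,\qquad\qquad r_0>0\ \text{ and }\ \Gamma'(r_0)=0\ \text{ if }\mu>0.\tag{16}$$

Indeed, if $\mu=0<r_0$, then $\Gamma''<0$ on $(0,r_0)$ and $\Gamma(r_0)=\Gamma'(r_0)=0$, which contradicts $\Gamma\ge0$. If $\mu>0$, then $\Gamma'(0+)=-\infty$, so $\Gamma(0)>0$.

**Value.** By Fubini's theorem and Lemma 1(a),

$$\int_0^1K'\Big(1-\sum\phi_i\Big)dr=\int(\Gamma-s\Gamma')\,dK''=0,\qquad\int_0^1K\Big(1-\sum\phi_i\Big)\frac{dr}r=0.$$

Integrating the derivative of $K+\sum_ih_i$ and using (9), we obtain

$$K(1)+\sum_ih_i|_{r=1}=\sum_i\int_0^1\frac{c_i}{S_i}\,dr=\frac12\sum_i\int_0^1[h_i+(m_i+K)\phi_i]\frac{dr}r=E(t).$$

This is (6). ∎

We will need one consequence. With $k=\mu+K(1)$, we have $h_3(k+\eta,1)\ge h_3(\eta,1)-k/2$. Hence

$$\Lambda-h_3(\eta,1)\ge\tfrac12\big(k+h_1(k,1)+h_2(k,1)\big)\ge\tfrac12(\sqrt{c_1}+\sqrt{c_2}).\tag{17}$$

### A.3 Proof of Theorem 2

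**Reduction to bands.** Replacing $\beta_T^2N/(n_1+n_2)$ by $a$ changes $\mathsf T$ by $o(1)$ in norm, almost surely. The noise then has the law of

$$N^{-1/2}\mathsf W(\mathbf u,\mathbf v,\boldsymbol\Sigma^{1/2}\mathbf w),\qquad\boldsymbol\Sigma=\mathbf I+a\mathbf z\mathbf z^\top.$$

Consider a band with squared alignments $s$. There $\|\boldsymbol\Sigma^{1/2}\mathbf w\|^2=\rho=1+as_3$. Normalizing this vector maps the band onto one with squared alignments

$$t=(s_1,s_2,(1+a)s_3/\rho),\qquad\rho=\frac1{1-\kappa t_3},\qquad1-s_3=\rho(1-t_3).\tag{18}$$

Put $P(s)=\sqrt{s_1s_2s_3}$ and $G(s)=\sqrt\rho\,E(t)$. By Theorem 1 and its concentration argument, the maximum of $\mathsf T$ at squared alignments $s$ converges, uniformly and almost surely, to

$$F=\beta_T\beta_MP(s)+G(s)=\frac{\beta\sqrt{t_1t_2t_3}+E(t)}{\sqrt{1-\kappa t_3}}.\tag{19}$$

Thus $\lambda\to\max F$, and the squared alignments accumulate only at maximizers of $F$.

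**The equations.** By Lemma 1(c), maximizers lie in $[0,1)^3$, so each has the form $t(m)$. Stationarity gives

$$m_1=m_2=\mu:=\beta\sqrt{t_1t_2t_3},\qquad m_3=\mu+\frac{\kappa t_3(\mu+E)}{1-\kappa t_3}.$$

When $t_i=0$, the equation for $m_i$ holds trivially. These equations are (7).

Conversely, any solution of (7) has $\rho=1+\eta/\Lambda$. Hence $F=\sqrt{\Lambda(\Lambda+\eta)}$ and $s_3=\eta/(a\Lambda)$ there. So $\mathcal S$ corresponds exactly to the maximizers of $F$.

Only uniqueness remains. It rests on two lemmas.

**Lemma 3.** *The constants in Section 3.4 are well defined, with $\eta_*<\eta^\dagger$ and $0<a_0<a_*$. The function $G$ has a unique maximizer, given by $\mu=0$ and $\eta=\eta^\circ$. We have $\eta^\circ>0$ if and only if $a>a_0$. At this point, $\Gamma'(0)>0$ if $a_0<a<a_*$, and $\Gamma'(0)=0$ if $a\ge a_*$.*

*Proof.* Taking $\beta=0$ in (7) shows that maximizers of $G$ have $\mu=0$.

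*Linear profiles.* Put

$$\varphi_{y,\eta}(r)=1-\phi_1(yr,r)-\phi_2(yr,r)-\phi_3(\eta+yr,r).$$

This is strictly increasing in $y$, is negative at $y=0$, and tends to $1$ as $y\to\infty$. So $\int_0^1\varphi_{y,\eta}\,dr=0$ has a unique root $y(\eta)>0$, continuous in $\eta\ge0$.

Along each line, (10) and $r=h(h+m)/(c-yh)$ give $\phi\,dr=h\,dh/(c-yh)$. Integrating shows that the equation for $y(\eta)$ is (8). For $\eta>0$, (10) also gives

$$L(\eta):=\int_0^1\varphi_{y(\eta),\eta}\frac{dr}r=\log\frac{\eta\sqrt{c_1c_2}}{h_1h_2(\eta+h_3)}.$$

The sign of $\varphi_{y,\eta}$ is that of $yr-k_\eta(r)$. By Lemma 2, its successive signs form a subsequence of $+,-,+$.

Suppose that $L(\eta)\le0$. The signs on $(0,1)$ cannot be constant, since the integral vanishes. They cannot be $+,-$, since that would give $L>0$. So they end with $-,+$, and

$$\varphi_{y(\eta),\eta}>0\quad\text{on }[1,\infty).\tag{20}$$

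For the profile $y(\eta)r$, we have $\Gamma(0)=\Gamma(1)=0$, $\Gamma'(0)=-L\ge0$ and $\Gamma'(1)=0$. The signs of $\Gamma''$ show that $\Gamma'$ is first nonnegative and then negative. Hence $\Gamma\ge0$, and this profile is optimal.

*The root $\eta_*$.* Still assuming $L(\eta)\le0$, let $0<\tilde\eta<\eta$. Put $\tau=\eta^{-2}$ and $\psi(r)=\varphi_{y(\eta),\eta}(\eta^2r)$. Define $\tilde\tau$ and $\tilde\psi$ in the same way from $\tilde\eta$. By scaling, both functions belong to the ordered family $(\varphi_{y,1})_{y>0}$.

By (20), $\int_0^{\tilde\tau}\psi>0=\int_0^{\tilde\tau}\tilde\psi$, so $\tilde\psi<\psi$. In particular, $\tilde\psi$ is negative somewhere before $\tau$. Thus $\tilde\psi-\psi\mathbf 1_{(0,\tau)}$ has signs $-,+$ and zero integral on $(0,\tilde\tau)$. Integrating it against $1/r$ gives $L(\tilde\eta)<L(\eta)$.

Now $L(0+)=-\infty$. For $\eta\ge\eta^\dagger$ the optimal profile is strictly convex, so $L>0$. Hence $L$ has a unique zero $\eta_*<\eta^\dagger$, and $L<0$ exactly on $(0,\eta_*)$.

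For $\eta\ge\eta_*$, the optimal profile has $\Gamma'(0)=0$. To see this, recall that $r_0=0$ by (16). If $r_1>0$, then $\Gamma$ vanishes near $0$. If $r_1=0$, the profile is $y(\eta)r$, and $0\le\Gamma'(0)=-L\le0$.

*Maximizing in $t_3$.* Along $\mu=0$, the derivative of $G$ in $t_3$ has the sign of $\kappa-\hat\kappa(\eta)$, where $\hat\kappa=\eta/(t_3(E+\eta))$. We show that $\hat\kappa$ strictly increases.

The function $\Psi(\eta)=\min_KJ((0,0,\eta),K)$ is convex, with $\Psi'=\log t_3$ and $2E=\Psi-\eta\Psi'$. For every $K$,

$$\partial_\eta^2J=\int_0^1\frac{2c_3}{S_3^3}\,dr\le\frac1\eta-\frac1{\eta+2h_3(\eta,1)}.$$

An infimum of concave functions is concave, so this upper bound on the second derivative passes to $\Psi$. Thus $\Psi'$ is locally Lipschitz. By (17), $\Psi''<2E/(\eta(\eta+2E))$ almost everywhere. Therefore, almost everywhere,

$$(\log\hat\kappa)'=\frac E{\eta(E+\eta)}-\frac{2E+\eta}{2(E+\eta)}\Psi''>0.$$

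So the maximizer is unique. It is $\eta^\circ=0$ if $\kappa\le\hat\kappa(0+)$, and otherwise it is the root of $\hat\kappa=\kappa$.

For $\eta\le\eta_*$, (6) and (10) give $\hat\kappa/(1-\hat\kappa)=A(\eta)$. The remaining claims follow. ∎

**Lemma 4.** *Fix $a$. Two solutions of (7) with $\mu>0$ and the same value of $P$ coincide, even if they are associated with different values of $\beta$.*

*Proof.* We first show that $G$ is concave on $(0,1)^3$. By (11), $2G(s)=\inf\mathcal C$, with lower endpoints $s_i$ and $\gamma=as_3$.

Fix finitely many weights $\omega_j>0$. Let $G_\omega(s)$ be the minimum of $\mathcal C/2$ over $\chi$ and the positions $q^j$. This minimum is attained and is continuous in $s$, because $\mathcal C\to\infty$ when some $\chi_i$ tends to $0$ or $\infty$, uniformly in the positions and locally uniformly in $s$.

At $q_i^j=s_i$, the derivative of $\mathcal C$ in $q_i^j$ is $-\omega_j\partial_i\xi(q^j)<0$. So a minimizer has $q_i^j>s_i$ for all $i,j$. It remains admissible for nearby $s'$. Its value is affine in $s'$, because $\Delta_i^\pi$ is constant to the left of the atoms.

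Thus $G_\omega$ is continuous and is locally touched from above by an affine function at every point. It is therefore concave, and so is $G=\inf_\omega G_\omega$.

A solution with $\mu>0$ satisfies $\nabla G(s)=-b\nabla P(s)$ with $b=\beta_T\beta_M>0$. If $s'\ne s$ and $P(s')=P(s)$, concavity and the AM–GM inequality give

$$G(s')\le G(s)-\frac{bP(s)}2\sum_i\Big(\frac{s_i'}{s_i}-1\Big)<G(s).$$

If $s'$ were also a solution, the reverse inequality would hold as well. ∎

**Uniqueness.** By (19), $\bar\lambda$ is convex in $\beta_M$, and $\beta_TP(s)$ is a subgradient for every maximizer $s$. So $P$ is nondecreasing in $\beta_M$ along maximizers, and it is uniquely determined away from kinks.

If $P>0$, Lemma 4 gives uniqueness. If $P=0$ or $\beta_M=0$, the maximizer also maximizes $G$, and Lemma 3 applies. ∎

### A.4 Proof of Theorem 3

**Comparison with the oracle.** Consider a solution of (7) with $\mu>0$, and hence $\eta>0$. Put $x=\mu/\sqrt{r_0}$ and $w=(\mu+\eta)/\sqrt{r_0}$. By (10), the numbers $e_i=\exp(-\int_0^{r_0}\phi_i\,dr/r)\ge t_i$ are

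$$e_i=\frac x{x+h_i(x,1)}\ \ (i=1,2),\qquad e_3=\frac w{w+h_3(w,1)}.$$

The identity $\Gamma'(r_0)=0$ from (16) says that $t_1t_2t_3=r_0e_1e_2e_3$. So (7) gives

$$\beta^2=B(x)\Big(1+\frac{h_3(w,1)}w\Big),\qquad B(x)=\prod_{i=1,2}(x+h_i(x,1)).\tag{21}$$

The function $B$ increases strictly from $\beta_*^2$ to infinity. Hence $\beta>\beta_*$ and $x<\bar x:=B^{-1}(\beta^2)$.

The numbers $b_i=\bar x+h_i(\bar x,1)$ satisfy $b_i-c_i/b_i=\bar x$ and $b_1b_2=\beta^2$. Solving these equations gives $\bar x/b_i=t_i^{\rm or}$. Since $e_i$ strictly increases in $x$, we conclude that $t_i<t_i^{\rm or}$ for $i=1,2$.

**Items 1 and 2.** Fix $a$ and let $\beta_c=\sup\{\beta:\bar\lambda(\beta)=\bar\lambda(0)\}$. It is finite because $\bar\lambda\ge\beta_T\beta_M$. It is at least $\beta_*$ by the comparison above.

Below $\beta_c$ all maximizers have $P=0$, and above it all have $P>0$. Lemma 3 and the comparison give items 1 and 2.

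**Items 3 and 4.** At $\mu=0$ and $\eta>0$, (14) gives

$$d_1d_2/t_3=\beta_*^2\,e^{\Gamma'(0)}.\tag{22}$$

Let $a\ge a_*$. Move the maximizer $(0,0,t_3)$ of $G$ to $(\varepsilon/d_1,\varepsilon/d_2,t_3)$. By Lemma 1(c), Lemma 3 and (22), the numerator in (19) changes by $\varepsilon(\beta/\beta_*-1)+o(\varepsilon)$. So $\beta_c=\beta_*$. Continuity at the threshold follows from item 2.

Now let $a<a_*$. Suppose that $P\to0$ along maximizers at some sequence $\beta_n\downarrow\beta_c$. Every limit point maximizes $F$ at $\beta_c$ and has $P=0$, so these maximizers converge to the maximizer of $G$. By (7) and Lemma 1(b), they satisfy $\beta_n^2=d_1d_2/t_3$.

If $a\le a_0$, the right side diverges. This is impossible, which proves item 4. If $a_0<a<a_*$, the right side has a limit greater than $\beta_*^2$, by (22) and Lemma 3.

By item 2, $\beta_c=\beta_*$ would force $P\to0$. So $\beta_c>\beta_*$ in both cases. ∎

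### A.5 Proof of Theorem 4

**Solutions with $K=0$.** Each $\phi_i(m_i,r)$ is nondecreasing in $r$. Lemma 1(a) therefore shows that $K_m=0$ if and only if $\sum_i\phi_i(m_i,1)\le1$. This never holds when $\mu=0$.

Put $K=0$ in the definitions, whether or not it is optimal. At $r=1$, (10) gives

$$t_i=\frac{m_i}{m_i+h_i},\qquad h_i=\sqrt{c_i(1-t_i)},\qquad\phi_i=\frac{1-t_i}{2-t_i}.$$

The second equation of (7) becomes

$$(1-\kappa)\sqrt{\frac{c_3}{1-t_3}}=\frac\mu{t_3}+\kappa(h_1+h_2).$$

For each $\mu>0$, it has a unique root $t_3\in(0,1)$. Let $U>\mu/t_3$ be the common value of the two sides. Differentiation gives

$$\Big(\frac{Ut_3}{2(1-t_3)}+\frac\mu{t_3}\Big)\frac{d\log t_3}{d\log\mu}=\frac\mu{t_3}-\kappa\mu(\phi_1+\phi_2).$$

So $0<d\log t_3/d\log\mu<2\phi_3$. For $i=1,2$, we have $d\log t_i/d\log\mu=2\phi_i$.

All the $t_i$ thus increase to $1$, and $\sum_i\phi_i$ decreases through $1$ at a unique $\mu_e>0$. With $\beta=\mu/\sqrt{t_1t_2t_3}$,

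$$\frac{d\log\beta}{d\log\mu}>1-\sum\nolimits_i\phi_i\ge0\qquad(\mu\ge\mu_e).$$

The solutions of (7) with $K=0$ are therefore exactly the branch $\mu\ge\mu_e$. Along it, $\beta$ increases strictly from $\beta_e$ to infinity, and $P$ increases continuously from some $P_e>0$ to $1$. By (21), $\beta_e>\beta_*$.

**The threshold and item 2.** Let $\beta_s$ be the infimum of the $\beta$ at which some maximizer has $P\ge P_e$. It is finite, because $G$ is bounded and so $P\to1$ as $\beta\to\infty$.

By Lemma 4, a maximizer lies on the branch if and only if $P\ge P_e$. Hence $\beta_s\ge\max(\beta_c,\beta_e)$. For $\beta>\beta_s$, the monotonicity of $P$ shows that the maximizer is the unique branch point at $\beta$, and it has $\sum_i\phi_i<1$.

For $\beta<\beta_s$, every maximizer has $K\ne0$. By (12) with no atoms, restricting (5) to $K=0$ gives $2\sum_i\sqrt{c_i(1-t_i)}$. Since the minimizer of (5) is unique,

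$$E(t)<\sum\nolimits_i\sqrt{c_i(1-t_i)}.$$

With (18) and (19), this proves item 2.

**Separation from the bulk and item 1.** Take any solution of (7) with $\eta>0$. Evaluate $h_i$ and $\phi_i$ at $(m_i+K(1),1)$, and suppose that $\sum_i\phi_i<1$. By (6) and (9),

$$g=-\big(h_1/\sqrt\rho,\ h_2/\sqrt\rho,\ \sqrt\rho\,h_3\big)$$

solves (2) at $\zeta=\sqrt\rho\,\Lambda$. With $\mathbf D=\operatorname{diag}(\sqrt\rho,\sqrt\rho,1/\sqrt\rho)$, the Jacobian of (2) is

$$\operatorname{diag}(c_i/g_i^2)-V=\mathbf D\big[\operatorname{diag}(1/\phi_i)-\mathbf 1\mathbf 1^\top\big]\mathbf D.$$

By the Sherman–Morrison formula, it is invertible and its inverse has positive entries. So $g$ extends to a local analytic solution, real on the real axis, with $g_i'>0$. Its imaginary parts are positive just above the axis.

Such a solution of (2) is unique (Helton et al., 2007), so it is the one defining $\nu$. Stieltjes inversion gives $\sqrt\rho\,\Lambda\notin\operatorname{Supp}\nu$. By the implicit function theorem, this conclusion and the signs $g_i<0$ persist under small changes of $(\zeta,\rho)$.

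For $\beta>\beta_s$, this proves Assumption 2. Substituting $h_i^2=c_i(1-t_i)$ and (18) gives (3), which proves item 1.

**Item 3.** By (10), every solution with $\eta>0$ has $t_3\ge\eta/(\eta+h_3(\eta,1))$. Then (7) and (17) give

$$a\le\frac{\eta+h_3(\eta,1)}{\Lambda-h_3(\eta,1)}\le\frac{2(\eta+\sqrt{c_3})}{\sqrt{c_1}+\sqrt{c_2}}.$$

Applied at $(0,\eta_*)$, this shows that $a_*<a^\dagger$. For $a\ge a^\dagger$, it shows that all these solutions have $\eta\ge\eta^\dagger$, so $K=(k_\eta-\mu)_+$.

We now prove that each $\beta$ has at most one solution with $\mu>0$. Put $p=\mu/\eta$, $\tau=\eta^{-2}$ and $\tilde k=\max(p,k_1)$. After scaling, the second equation of (7) is $Q(p,\tau)=1/\kappa$, where

$$Q(p,\tau)=\exp\Big(-\int_0^\tau\phi_3\frac{dr}r\Big)\Big[1+\tilde k+\sum\nolimits_ih_i\Big]_{r=\tau}.$$

Here modes 1 and 2 are evaluated at $(\tilde k,r)$, and mode 3 at $(1+\tilde k,r)$.

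Since $\sum_i\phi_i\le1$, the function $Q$ is nondecreasing in $p$. Since $\tilde k'(1-\sum_i\phi_i)=0$ almost everywhere, (9) shows that $\partial_\tau Q$ has the sign of

$$\sum_{i=1,2}h_i(1-\phi_i-\phi_3)>0.$$

The branch endpoint $(p_e,\tau_e)$ has $k_1(\tau_e)=p_e$. A solution with $K\ne0$ has $k_1(\tau)>p$. It must have $p<p_e$, since otherwise $\tau>\tau_e$ and $Q(p,\tau)>1/\kappa$.

For these solutions and for the endpoint, $k_\eta(r_0)=\mu$. So in (21) we have $w=w(x)$ and $p=x/(w(x)-x)$, with $w(\cdot)$ as in Lemma 2. Thus $\beta$ is a strictly increasing function of $p$.

Solutions with $K\ne0$ therefore have $\beta<\beta_e$. For them, $\beta$ determines $p$, and then $\kappa$ determines $\tau$. Solutions with $K=0$ have $\beta\ge\beta_e$ and are also unique.

Together with Theorem 3 and Lemma 3, this shows that $F$ has a unique maximizer for every $\beta$. That maximizer is consequently continuous in $\beta$, and $\beta_s=\beta_e$.

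**Failure under both assumptions.** At $(a,\beta)=(a_*,\beta_*)$, the unique maximizer is given by $(\mu,\eta)=(0,\eta_*)$. By (20), it has $\sum_i\phi_i(m_i+K(1),1)<1$, so the separation argument applies.

At nearby parameters, all maximizers are close to this one. Hence $\bar\lambda\notin\operatorname{Supp}\nu$, $g_i(\bar\lambda)<0$ and $K\ne0$.

If also $a\ge a_*$, $\beta>\beta_*$ and $\beta$ is not a kink, then the alignments converge to positive limits, by Theorems 2 and 3. Both assumptions hold. But $K\ne0$ rules out (4), and hence (3). ∎

### A.6 Proof of Proposition 2

The spectral norm is convex, and so differentiable almost everywhere. Every optimal $\mathbf u\otimes\mathbf v\otimes\mathbf w$ is a subgradient, so this tensor is almost surely unique. Choose the sign of $\mathbf v$ so that $\hat\alpha=\langle\mathbf v,\mathbf y\rangle\ge0$, at random if $\hat\alpha=0$.

The law of $\mathsf T$ is invariant under orthogonal maps of the second mode that fix $\mathbf y$. Hence

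$$\mathbf v=\hat\alpha\,\mathbf y+\sqrt{1-\hat\alpha^2}\,\mathbf e,$$

with $\mathbf e$ uniform on the unit sphere of $\mathbf y^\perp$.

The vector $(\sqrt{n_2}\,\ell_je_j)_j$ has the law of a centered and standardized Gaussian sample. By exponential concentration and the Borel–Cantelli lemma, its empirical distribution function converges uniformly to $\Phi$, almost surely.

Label $j$ is correct exactly when $\sqrt{n_2}\,\ell_je_j>-\hat\alpha/\sqrt{1-\hat\alpha^2}$. Since $\hat\alpha\to\alpha_2<1$, the result follows. ∎
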